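\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Cs}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Blessing of Dimensionality in Policy Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eligibility for a treatment is often decided by comparing one or more scores with thresholds. This paper studies how well such policies can be learned from an experiment when the scores must be chosen too. With $d$ covariates and smoothness $s$, existing theory for smoothed estimators gives regret of order $n^{-2s/(2s+1)}$, and its worst case does not improve with $d$. I show that this worst case is exceptional. When regret is averaged over those members of a finite-dimensional family of treatment costs at which the optimal policy is interior, the minimax rate is exactly $n^{-1+1/(2s+d)}$. It gets faster as covariates are added. The Smoothed Welfare Maximizer attains it for linear, polynomial and multiple index policies, with no assumption of a margin, a unique optimum or correct specification. In each fixed population, the same rate holds, up to a logarithm, at almost every such cost.
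\end{abstract}

\section{Introduction}

Many programs combine several characteristics of an applicant into a score and admit those whose score is high enough. A policymaker with experimental data can choose the weights as well as the cutoff. How much welfare is lost because the choice is made from a sample?

The answer depends on what is assumed. Uniformly over all populations, the regret of the Empirical Welfare Maximizer (EWM) is of order $n^{-1/2}$, and no policy does better (Kitagawa and Tetenov, 2018). For a threshold on a given scalar index, Crippa (2025) obtains faster pointwise rates. If the optimal threshold is unique and the conditional average treatment effect (CATE) is not flat there, the EWM has regret of order $n^{-2/3}$. If, in addition, the CATE and the density of the index have $s\ge2$ derivatives, his Smoothed Welfare Maximizer (SWM) has regret of order $n^{-2s/(2s+1)}$. He asks whether smoothing is minimax optimal, and whether it extends to linear and multiple index policies.

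It is natural to expect the same rate in these larger classes. Horowitz (1993) proves that $n^{-s/(2s+1)}$ is the best uniform rate for the coefficients of a separating hyperplane, whatever the number $d$ of covariates, and regret is quadratic in the error of the coefficients. I show that, at almost every cost of treatment, the regret is polynomially smaller than this.

My first contribution is to find the minimax rate when regret is averaged over cost schedules. For linear policies, these are simply affine functions of the covariates. The rate is
\begin{equation}\label{eq:rate}
n^{-1+\frac{1}{2s+d}},
\end{equation}
with upper and lower bounds that match up to constants, and the SWM attains it. It is the rate of a one-dimensional problem with $s+(d-1)/2$ derivatives: each additional covariate is worth half a derivative. For $s=2$, it equals $n^{-4/5}$ with one covariate and $n^{-9/10}$ with six. The exponent does not depend on the number of scores or on their degree. The optimal policy must be interior, but it need not be unique, welfare need not be curved around it, and the class need not contain the first-best policy. For the averaged criterion, this answers both of Crippa's questions.

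My second contribution is the inequality behind this result. Take any Lipschitz estimate of the density of welfare gains, and maximize the welfare it implies. The averaged regret is at most a constant times the \emph{square} of the estimation error, in a norm that is weaker than $L^2$ by $(d-1)/2$ derivatives. The inequality is deterministic, so it is not tied to one estimator or sampling scheme.

Finally, I remove the average. In each fixed population and at almost every cost with an interior optimum, the SWM achieves \eqref{eq:rate} up to a logarithm. For linear policies I also derive the asymptotic distribution of its regret.

\subsection{Related Literature}

The paper belongs to the literature on treatment choice that follows Manski (2004), including Kitagawa and Tetenov (2018) and Athey and Wager (2021). Fast rates there usually come from margin conditions. Under the standard one, unrestricted plug-in rules have regret $n^{-2s/(2s+d)}$ (Audibert and Tsybakov, 2007), which deteriorates with $d$. Unsmoothed maximizers over parametric classes follow the cube root asymptotics of Kim and Pollard (1990).

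Smoothing the indicator is due to Horowitz (1992). Wu and Wang (2021) and Feng, Ning and Zhao (2022) use it for linear decision rules, and Crippa (2025) studies its regret. Chen and Gao (2025) show that $n^{-s/(2s+1)}$ is the minimax rate for integrals over a hypersurface, which recovers the bound of Horowitz (1993). My results do not contradict these bounds. The alternatives that make one boundary hard to locate are concentrated near that boundary, and so matter for only a vanishing share of costs.

Averaging decision losses over costs is an old idea (Schervish, 1989). So is perturbing an objective to escape its worst case (Spielman and Teng, 2004). Feng, Hong and Nekipelov (2024) use the convexity of maximal welfare to obtain generic differentiability for unrestricted allocations. Several of my tools also have known origins. Lemma \ref{lem:int} adapts the Sobolev estimate for the Radon transform (Natterer, 1986) and the average decay of Fourier transforms of sets (Brandolini, Hofmann and Iosevich, 2003). Lemma \ref{lem:tie} is a continuous relative of the isolation lemma of Beier and V\"ocking (2006). Lemma \ref{lem:tube} follows the idea of the Alexandrov--Bakelman--Pucci estimate, and Proposition \ref{prop} uses the argument of Chow (1961). To my knowledge, the inequality of Theorem \ref{thm:ineq}, the rate \eqref{eq:rate}, and its attainment at almost every cost are new.

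Section \ref{sec:overview} describes the decision problem. Section \ref{sec:formal} states the results, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Overview of the Problem}\label{sec:overview}

Individuals have covariates $X\in\R^d$, with density $f$, and potential outcomes $Y_0,Y_1$. The CATE is $\tau(x)=\E[Y_1-Y_0\mid X=x]$. Write $B_a$ for the closed ball of radius $a$ about the origin. Covariates are scaled to lie in $B_1$.

\paragraph{Policies.} Fix integers $J,r\ge1$ and a function $F:\{0,1\}^J\to\{0,1\}$. A parameter $\theta=(\theta_1,\dots,\theta_J)$ is a list of polynomials of degree at most $r$, each with a coefficient vector of length one. Policy $\theta$ treats the set
\[
A_\theta=\big\{x:\ F\big(\ind\{\theta_1(x)>0\},\dots,\ind\{\theta_J(x)>0\}\big)=1\big\}.
\]
The parameters form a product of spheres $\Sp$, with dimension $\nu$ and geodesic distance $\dist$. The policy class is a compact set $\Theta\subset\Sp$. Linear policies have $J=r=1$, and thresholds are the case $d=1$. Polynomial scores, intersections of half-spaces, and trees with oblique splits also have this form.

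Call $\theta$ \emph{transversal} if, at every $x\in B_4$, the gradients of those $\theta_j$ that vanish at $x$ are linearly independent. This is an open condition. It holds for every linear policy, and for hyperplanes in general position. Fix a compact set $\Theta_0$ of transversal parameters in the interior of $\Theta$. I call its elements \emph{interior} policies.

\paragraph{Costs and regret.} Treating an individual costs $c\cdot Z(X)$, where $Z=(Z_1,\dots,Z_m)$ is a fixed vector of polynomials and $c\in\Cs=[-1,1]^m$. Any other box of costs, however small, reduces to this one by rescaling $Z$ and recentering $Y_1$. For a function $u$ on $\R^d$, let
\[
I_u(\theta)=\int_{A_\theta}u(x)\,dx .
\]
Put $g_0=\tau f$, $g_\ell=Z_\ell f$ and $\mu=(I_{g_1},\dots,I_{g_m})$. Welfare relative to treating nobody, its maximum, and regret are
\[
W_c(\theta)=I_{g_0}(\theta)-c\cdot\mu(\theta),\qquad V(c)=\max_{\theta\in\Theta}W_c(\theta),\qquad \Reg_c(\theta)=V(c)-W_c(\theta).
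\]
Fix $\eta>0$. A cost is \emph{regular} for the population $P$ if all nearly optimal policies are interior. The regular costs form the closed set
\[
\Cs_\eta(P)=\big\{c\in\Cs:\ \Reg_c(\theta)<\eta\text{ implies }A_\theta=A_{\theta'}\text{ for some }\theta'\in\Theta_0\big\}.
\]
This plays the role of the interior optimum in Crippa (2025). It allows ties and flat optima. A decision rule gives a policy $\tilde\theta_n(c)$ that depends measurably on the data and on $c$. I evaluate it by its \emph{averaged regret}
\[
\overline\Reg(\tilde\theta_n,P)=\int_{\Cs_\eta(P)}\E_P\big[\Reg_c(\tilde\theta_n(c))\big]\,dc .
\]

\begin{rem}{\normalfont(Two readings of the cost)}
One experiment may inform many jurisdictions whose costs differ, and $\overline\Reg$ then measures their total loss. Alternatively, $-c\cdot Z$ may be an unknown component of the CATE. The SWM uses only outcomes net of cost, so my results also describe what happens in any smooth population after a generic perturbation of $m$ coefficients.
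\end{rem}

\paragraph{Why dimension helps.} The following calculation is only a guide to the proofs. The gradient of $W_c$ is an integral over the boundary of $A_\theta$. Smoothing with bandwidth $\sigma$ discards details of width $\sigma$ and height $\sigma^s$. The boundary crosses about $\sigma^{1-d}$ of them, and each contributes $\sigma^{s+d-1}$. If all have the same sign, the bias is $\sigma^s$, which is the classical case. But one function cannot be aligned in this way with most boundaries. Along a typical boundary the contributions partly cancel, leaving $\sigma^{s+(d-1)/2}$. The variance is still $1/(n\sigma)$, and balancing it with the squared bias gives \eqref{eq:rate}.

Two difficulties remain. The optimal boundary is selected by the CATE, so it need not be typical. Regret also need not be quadratic in the error of the gradient, because welfare may be flat or have distant maxima of similar height. The proofs show that variation in the cost resolves both, with no loss in the rate.

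\section{Formal Results}\label{sec:formal}

\begin{ass}\label{ass:exp}{\normalfont(Experiment)}
The data are $n$ i.i.d.\ copies of $(Y,D,X)$, where $Y=DY_1+(1-D)Y_0$ and $D$ is independent of $(Y_0,Y_1)$ given $X$. The propensity score $p(x)=\E[D\mid X=x]$ is known and lies in $[\eta,1-\eta]$. Moreover $|Y_0|,|Y_1|\le M$.
\end{ass}

\begin{ass}\label{ass:smooth}{\normalfont(Smoothness)}
The density $f$ vanishes outside $B_1$. For some $s\ge1$, both $f$ and $\tau f$ have $C^s(\R^d)$ norm at most $M$.
\end{ass}

\begin{ass}\label{ass:rich}{\normalfont(Costs distinguish policies)}
For all $\theta,\theta'\in\Theta_0$ and all tangent vectors $v$ at $\theta$,
\[
|\mu(\theta)-\mu(\theta')|\ge\eta\dist(\theta,\theta'),\qquad |\partial_v\mu(\theta)|\ge\eta|v| .
\]
\end{ass}

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $s=1$ means Lipschitz. The state space $\mathcal P$ consists of all populations that satisfy the three assumptions.

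Assumption \ref{ass:rich} restricts only the covariates and the family of costs. It says nothing about treatment effects. For thresholds in an interval $\Theta_0$ it holds with a constant cost, $Z=1$, whenever $f$ is bounded away from zero on that interval. The next result covers other classes.

\begin{prop}\label{prop}
Let Assumption \ref{ass:smooth} hold.
\begin{enumerate}
\item Consider all linear policies, with $Z=(1,x)$. If the boundary of every policy in $\Theta_0$ meets $\{f>0\}$, then Assumption \ref{ass:rich} holds for some $\eta>0$. If $\{f>0\}$ is connected, there is a countable family of such pairs $(\Theta_0,\eta)$ with the following property: each cost at which some policy is strictly better than both treating everyone and treating nobody is regular for one of the pairs.
\item Consider any of the classes above. Suppose the functions $f\ind_{A_\theta}$, $\theta\in\Theta_0$, are distinct in $L^1$. Suppose also that, for each $\theta\in\Theta_0$ and tangent $v\ne0$, some smooth $\zeta$ has $\partial_vI_{\zeta f}(\theta)\ne0$. Then Assumption \ref{ass:rich} holds for some $\eta>0$ when $Z$ lists all monomials up to a sufficiently high degree. These conditions hold for intersections of $J$ half-spaces if the relative interior of each of the $J$ faces meets $\{f>0\}$ and $\Theta_0$ lists each set once.
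\end{enumerate}
\end{prop}

I write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on $d$, $s$, $M$, $\eta$, $Z$, the policy class, $\Theta_0$ and the kernel introduced below, but not on $n$ or $P$.

\subsection{An Inequality for Plug-in Policies}

For $u\in L^2(\R^d)$ and $j\ge1$, let $\Pi_ju$ be the part of $u$ with Fourier frequencies $2^{j-1}<|\xi|\le2^j$. Let $\Pi_0u$ be the part with $|\xi|\le1$. Define
\[
\|u\|_*=\sum_{j\ge0}2^{-j(d-1)/2}\,\|\Pi_ju\|_2 .
\]
This is a Besov norm with smoothness index $-(d-1)/2$.

\begin{thm}\label{thm:ineq}
Let $P\in\mathcal P$. Let $\hat g_0,\dots,\hat g_m$ be any functions supported in $B_2$ with Lipschitz constant at most $L$. Let $\hat\theta(c)$ be a measurable maximizer over $\Theta$ of $\hat W_c=I_{\hat g_0}-\sum_{\ell\ge1}c_\ell I_{\hat g_\ell}$. Then
\[
\int_{\Cs_\eta(P)}\Reg_c(\hat\theta(c))\,dc\ \lesssim\ \sum_{\ell=0}^m\|\hat g_\ell-g_\ell\|_*^2,
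\]
with a constant that also depends on $L$.
\end{thm}

At a single cost, regret can be linear in the estimation error, as happens when two policies are nearly tied. The square in Theorem \ref{thm:ineq} reflects the rarity of near ties. The weak norm reflects cancellation along boundaries, and relies on the class being free to tilt and shift them. A threshold on one prespecified covariate lacks this freedom: it is a problem with $d=1$, whatever else is recorded.

\subsection{Smoothed Welfare Maximizer Policy}

Let $\varphi$ be an infinitely differentiable radial function supported in $B_1$, with integral one. Let its moments of orders $1,\dots,h-1$ vanish, where $h>s+(d-1)/2$. Put $\varphi_\sigma(x)=\sigma^{-d}\varphi(x/\sigma)$. The SWM policy is
\begin{equation}\label{eq:swm}
\hat\theta_n(c)\in\argmax_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\Gamma_i^c\int_{A_\theta}\varphi_{\sigma_n}(x-X_i)\,dx,
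\end{equation}
where
\[
\Gamma^c=\frac{D\,(Y-c\cdot Z(X))}{p(X)}-\frac{(1-D)Y}{1-p(X)} .
\]
For a half-space $\{\beta\cdot x>t\}$ with $|\beta|=1$, the integral in \eqref{eq:swm} is $k((\beta\cdot X_i-t)/\sigma_n)$, where $k(z)=\int_{x_1<z}\varphi$. With $d=1$ this is the policy of Crippa (2025). It is also a plug-in policy in the sense of Theorem \ref{thm:ineq}, with
\begin{equation}\label{eq:ghat}
\hat g_0=\frac1n\sum_i\Gamma^0_i\,\varphi_{\sigma_n}(\cdot-X_i),\qquad
\hat g_\ell=\frac1n\sum_i\frac{D_iZ_\ell(X_i)}{p(X_i)}\,\varphi_{\sigma_n}(\cdot-X_i).
\end{equation}

\begin{thm}\label{thm:upper}
Let $s>1$, $\sigma_n\to0$ and $n\sigma_n^{d+2}/\log n\to\infty$. For all large $n$,
\[
\sup_{P\in\mathcal P}\overline\Reg(\hat\theta_n,P)\ \lesssim\ \sigma_n^{2s+d-1}+\frac1{n\sigma_n}.
\]
For $s=1$, the same bound holds for any $\sigma_n\le1$ if each $\hat g_\ell$ is first projected, in the norm $\|\cdot\|_*$, onto the $L$-Lipschitz functions supported in $B_1$. Here $L$ is a bound, over $\mathcal P$, for the Lipschitz constants of the $g_\ell$.
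\end{thm}

The best bandwidth is of order $n^{-1/(2s+d)}$. When $d\ge2$, it is polynomially larger than the bandwidth $n^{-1/(2s+1)}$ prescribed by the theory of smoothed maximum score.

\subsection{Minimax Optimality}

A lower bound requires that there be regular costs to average over. Apart from some slack in the constants, nothing else is needed.

\begin{thm}\label{thm:lower}
Suppose some $P_0$ satisfies Assumptions \ref{ass:exp}--\ref{ass:rich} with $M/2$ in place of $M$, and $\Cs_{2\eta}(P_0)$ has positive measure. Then there is $a_0>0$ such that, for all large $n$, every decision rule $\tilde\theta_n$, randomized or not, satisfies
\[
\sup_{P\in\mathcal P}\overline\Reg(\tilde\theta_n,P)\ \ge\ a_0\,n^{-1+\frac1{2s+d}} .
\]
This holds even if $f$ is known.
\end{thm}

Combining Theorems \ref{thm:upper} and \ref{thm:lower} gives the main result.

\begin{corollary}
Under the hypothesis of Theorem \ref{thm:lower}, for every $s\ge1$ and $d\ge1$,
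\[
\inf_{\tilde\theta_n}\ \sup_{P\in\mathcal P}\ \overline\Reg(\tilde\theta_n,P)\ \asymp\ n^{-1+\frac1{2s+d}} .
\]
For $s>1$, the SWM policy with $\sigma_n\asymp n^{-1/(2s+d)}$ attains this rate.
\end{corollary}

\subsection{Asymptotic Distribution at Almost Every Cost}

The last theorem fixes both the population and the cost. Uniqueness and curvature, which pointwise analyses usually assume, appear among its conclusions.

\begin{thm}\label{thm:point}
Let $s>1$ and $P\in\mathcal P$. Let $\sigma_n$ take values in $\{2^{-j}:j\ge1\}$, with
\[
n\sigma_n^{d+2}/\log n\to\infty,\qquad n\sigma_n^{2s+d}(\log n)^2\to0 .
\]
For almost every $c\in\Cs_\eta(P)$:
\begin{enumerate}
\item $W_c$ has a unique maximizer $\theta^*$ in $\Theta_0$, and $H=-\nabla^2W_c(\theta^*)$ is positive definite.
\item $\Reg_c(\hat\theta_n(c))=O_p\big(1/(n\sigma_n)\big)$.
\item For linear policies $\{\beta\cdot x>t\}$ with $|\beta|=1$, in local coordinates at $\theta^*=(\beta^*,t^*)$,
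\[
(n\sigma_n)^{1/2}\big(\hat\theta_n(c)-\theta^*\big)\to^d H^{-1}\xi,\qquad
n\sigma_n\,\Reg_c(\hat\theta_n(c))\to^d\tfrac12\,\xi^\top H^{-1}\xi .
\]
Here $\xi\sim\mathcal N(0,\alpha_2K)$, $\alpha_2=\int k'(z)^2dz$, and, for a tangent vector $v=(v_\beta,v_t)$,
\[
v^\top Kv=\int_{\beta^*\cdot x=t^*}(v_\beta\cdot x-v_t)^2\ \E[(\Gamma^c)^2\mid X=x]\,f(x)\,dS(x).
\]
\end{enumerate}
\end{thm}

For $d=1$, the limit is the scaled chi-squared law of Crippa (2025), with no bias term. For $d\ge2$, the bias is absent even for bandwidths polynomially larger than $n^{-1/(2s+1)}$, at which the classical bias bound exceeds the standard error. Taking $\sigma_n\asymp(n\log^3n)^{-1/(2s+d)}$ and using Proposition \ref{prop} gives a statement with primitive conditions only.

\begin{corollary}
Let Assumptions \ref{ass:exp} and \ref{ass:smooth} hold with $s>1$, and let $\{f>0\}$ be connected. Consider the affine costs in $\Cs$ at which some linear policy is strictly better than treating everyone and than treating nobody. At almost all of them, the SWM over linear policies, with the bandwidth just given, has regret
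\[
O_p\big(n^{-1+\frac1{2s+d}}\log n\big).
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For policies built from adjustable scores, the worst case at one cost is a poor guide to regret at typical costs. The minimax averaged regret is of order $n^{-1+1/(2s+d)}$, and smoothing the empirical welfare attains it. Additional covariates improve the exponent, because errors cancel along the boundary of the treated set.

Three limitations suggest further work. First, the results concern exponents at fixed $d$. The constants depend on $d$, and I make no claim about a given sample size, a prespecified cost, or computation. Second, I have assumed $s\ge1$, with $s$ known. Below Lipschitz smoothness, the proof no longer prevents many costs from selecting the same few boundaries. Third, I have excluded costs at which a degenerate policy, such as treating everyone, is nearly optimal. Covering them may require a bandwidth that varies across policies.

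\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.
\item Audibert, J.-Y. and A. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.
\item Beier, R. and B. V\"ocking (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing} 35, 855--881.
\item Brandolini, L., S. Hofmann and A. Iosevich (2003). Sharp rate of average decay of the Fourier transform of a bounded set. \emph{Geometric and Functional Analysis} 13, 671--680.
\item Chen, X. and W. Y. Gao (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.
\item Chow, C. K. (1961). On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 34--38.
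\item Crippa, F. (2025). Regret analysis in threshold policy design. arXiv:2404.11767.
\item Evans, L. and R. Gariepy (2015). \emph{Measure Theory and Fine Properties of Functions}, revised edition. CRC Press.
\item Feng, H., Y. Ning and J. Zhao (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Annals of Statistics} 50, 2284--2305.
\item Feng, K., H. Hong and D. Nekipelov (2024). Statistical inference of optimal allocations I: Regularities and their implications. arXiv:2403.18248.
\item Horowitz, J. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\item Horowitz, J. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9, 1--18.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.
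\item Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
\item Manski, C. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica} 72, 1221--1246.
\item Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Wiley.
\item Schervish, M. (1989). A general method for comparing probability assessors. \emph{Annals of Statistics} 17, 1856--1879.
\item Spielman, D. and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51, 385--463.
\item Wu, Y. and L. Wang (2021). Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. \emph{Biometrics} 77, 465--476.
\end{list}}

\appendix
\section{Proofs}

The symbol $H^a$ denotes the $L^2$ Sobolev space of real order $a$. I use the following standard consequence of Plancherel's theorem. Suppose $\|u\|_2\lesssim1$ and, for some $a\in(0,1]$, every derivative $u'$ of $u$ of order $i\ge0$ satisfies $\|u'(\cdot+y)-u'\|_2\lesssim|y|^a$. Then
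\begin{equation}\label{eq:decay}
\|\Pi_ju\|_2\lesssim2^{-j(i+a)} .
\end{equation}
To see this, take $y$ of length $2^{-j}$ along each coordinate axis. In particular, $\|\Pi_jg_\ell\|_2\lesssim2^{-js}$.

Fix open neighborhoods $U$ and $U'$ of $\Theta_0$ with $\overline U\subset U'$, such that $\overline{U'}$ lies in $\Theta$ and consists of transversal parameters. Fix a small $w_0\in(0,1]$ such that the closed geodesic balls $B(q,3w_0)$, $q\in\Theta_0$, are geodesically convex and lie in $U$. Computations on such a ball use normal coordinates.

\subsection*{Lemmas}

\begin{lem}\label{lem:int}
Let $u$ be smooth and supported in $B_3$.
\begin{enumerate}
\item[(a)] For $\theta\in U'$, the set $N_\theta(w)=\{x\in B_4:\min_j|\theta_j(x)|\le w\}$ has volume $\lesssim w$.
\item[(b)] On $U$, $|\nabla I_u|\lesssim\|u\|_\infty$ and $|\nabla^2I_u|\lesssim\|\nabla u\|_\infty$.
\item[(c)] For each fixed integer $i\ge0$, $\|I_u\|_{H^i(U)}\lesssim\|u\|_{H^{i-(d+1)/2}(\R^d)}$.
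\end{enumerate}
If $u$ is only Lipschitz and supported in $B_2$, then $I_u$ has a locally Lipschitz gradient on $U$, the bounds in (b) hold almost everywhere, and (c) holds for $i=1$. If such a $u$ is continuously differentiable, then $I_u$ is twice continuously differentiable on $U$.
\end{lem}

\begin{proof}
(a) In $B_4$, the gradient of $\theta_j$ is bounded away from zero wherever $|\theta_j|$ is small, uniformly over $\overline{U'}$. The claim follows from the implicit function theorem and compactness. As a consequence, the set $A=A_\theta\cap B_4$ satisfies
\begin{equation}\label{eq:perim}
\vol\big((A+y)\,\triangle\,A\big)\lesssim|y| .
\end{equation}

(b) Work in one of finitely many charts, and let $\partial$ be a coordinate derivative in $\theta$. There is a smooth vector field $v(\theta,x)$ such that
\[
\partial\theta_j(x)+\nabla_x\theta_j(x)\cdot v(\theta,x)=0\quad\text{whenever }\theta_j(x)=0,\ x\in B_4 .
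\]
Indeed, near a given $(\theta,x)$ only the polynomials that vanish there impose a constraint, and their gradients are independent. So local solutions exist, and a partition of unity joins them. The flow of $v$ preserves the sign of each $\theta_j$, and hence transports $A_\theta$ in a neighborhood of $B_3$. A change of variables gives
\begin{equation}\label{eq:transport}
\partial I_u(\theta)=\int_{A_\theta}\dv\big(u\,v(\theta,\cdot)\big)\,dx .
\end{equation}
The integrand is again smooth and supported in $B_3$, so the formula can be iterated. Taking difference quotients in \eqref{eq:perim} shows that $|\int_{A_\theta}\dv\Psi|\lesssim\|\Psi\|_\infty$ for every smooth field $\Psi$ supported in $B_3$. This and \eqref{eq:transport} give both bounds, since $\|u\|_\infty\lesssim\|\nabla u\|_\infty$.

(c) Start with $i=0$. An invertible affine map $T(x)=Sx+b$ acts on $\Sp$ by sending $\theta_j$ to $\theta_j\circ T^{-1}$, renormalized. Then $A_{T\theta}=TA_\theta$. Let $\mathcal G=\{T:\|S-\mathrm{Id}\|\le\epsilon,\ |b|\le\epsilon\}$. For small $\epsilon\le1/2$, each $T\in\mathcal G$ acts with bounded Jacobian, $TU'\supset U$ and $TB_4\supset B_3$. Therefore
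\[
\int_U|I_u|^2\lesssim\int_{U'}\int_{\mathcal G}|I_u(T\theta)|^2\,dT\,d\theta .
\]
Fix $\theta\in U'$ and put $A=A_\theta\cap B_4$. For $T\in\mathcal G$ we have $I_u(T\theta)=\int u(x)\ind_{SA}(x-b)\,dx$. Extend the integral over $b$ to all of $\R^d$ and apply Plancherel's theorem. With $\mathcal F$ the Fourier transform,
\[
\int_{\mathcal G}|I_u(T\theta)|^2dT\lesssim\int|\mathcal Fu(\xi)|^2\int_{\|S-\mathrm{Id}\|\le\epsilon}|\mathcal F\ind_A(S^\top\xi)|^2\,dS\,d\xi .
\]
The inner integral is bounded. For $|\xi|\ge4$, the image of $dS$ under $S\mapsto S^\top\xi$ has density $\lesssim|\xi|^{-d}$ and is supported where the length is between $|\xi|/2$ and $2|\xi|$. By \eqref{eq:perim}, and \eqref{eq:decay} with $a=1/2$, the integral of $|\mathcal F\ind_A|^2$ over that region is $\lesssim|\xi|^{-1}$. So the inner integral is $\lesssim(1+|\xi|)^{-d-1}$. This proves the case $i=0$, also for complex $u$.

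By \eqref{eq:transport}, a derivative of $I_u$ of order at most $i$ is a finite sum of terms $\int_{A_\theta}a(\theta,x)\,\partial_x^\alpha u(x)\,dx$, with $|\alpha|\le i$ and $a$ smooth. Cut $a$ off outside a neighborhood of $B_3$ and expand it in a Fourier series on a cube, so that $a(\theta,x)=\sum_\omega a_\omega(\theta)e^{\mathrm i\omega\cdot x}$ on $B_3$. The numbers $\sup_\theta|a_\omega(\theta)|$ decay faster than any power of $|\omega|$. Multiplication by $e^{\mathrm i\omega\cdot x}$ has norm $\lesssim(1+|\omega|)^{(d+1)/2}$ on $H^{-(d+1)/2}$. Apply the case $i=0$ to each function $e^{\mathrm i\omega\cdot x}\partial_x^\alpha u$ and sum over $\omega$.

The final assertions follow by mollifying $u$ and passing to the limit in (b) and (c).
\end{proof}

The next lemma limits how often two different policies can be nearly tied. It needs no smoothness.

\begin{lem}\label{lem:tie}
Fix $z\in\R^m$ and $\epsilon,b>0$. There is a Borel function $G\ge0$ on $\R^m$ with two properties.
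\begin{enumerate}
\item[(a)] Its integral over any ball of radius $w$ is $\lesssim\epsilon\,b\,w^{m-1}$.
\item[(b)] Let $\theta^*$ maximize $W_c$, let $\theta\in\Theta$, and put $t=\min\{|\mu(\theta)-\mu(\theta^*)|_\infty,b\}$. Suppose $\Reg_c(\theta)\le\epsilon t$, and at least one of $\mu(\theta),\mu(\theta^*)$ is within $b$ of $z$ in the maximum norm. Then $t\le G(c)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $V$ is convex on $\R^m$. Let $D_\ell$ be minus its right partial derivative in $c_\ell$, which is nonincreasing in $c_\ell$. With $e_\ell$ the $\ell$th unit vector, define
\[
Q_\ell(c)=\big[D_\ell(c+2\epsilon e_\ell),\,D_\ell(c-2\epsilon e_\ell)\big],\qquad
G(c)=2\sum_{\ell=1}^m\big|Q_\ell(c)\cap[z_\ell-2b,z_\ell+2b]\big| ,
\]
where $|\cdot|$ denotes length. Fix all coordinates but $c_\ell$. By monotonicity, for all but countably many $y$, the set of $c_\ell$ with $y\in Q_\ell(c)$ has length at most $4\epsilon$. So the $\ell$th term of $G$ integrates to at most $32\epsilon b$ along the line. Fubini's theorem gives (a).

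For every $\vartheta\in\Theta$ we have $V(c\pm2\epsilon e_\ell)\ge V(c)-\Reg_c(\vartheta)\mp2\epsilon\mu_\ell(\vartheta)$. By convexity,
\[
D_\ell(c+2\epsilon e_\ell)\le\mu_\ell(\vartheta)+\frac{\Reg_c(\vartheta)}{2\epsilon},\qquad
D_\ell(c-2\epsilon e_\ell)\ge\mu_\ell(\vartheta)-\frac{\Reg_c(\vartheta)}{2\epsilon}.
\]
Under the conditions of (b), the interval $Q_\ell(c)$ thus contains $\mu_\ell(\theta^*)$ and comes within $t/2$ of $\mu_\ell(\theta)$. Choose $\ell$ attaining $|\mu(\theta)-\mu(\theta^*)|_\infty$. The segment between $\mu_\ell(\theta^*)$ and $\mu_\ell(\theta)$ has a part of length $t$ inside $[z_\ell-2b,z_\ell+2b]$. At most $t/2$ of that part lies outside $Q_\ell(c)$, so $G(c)\ge t$.
\end{proof}

\begin{lem}\label{lem:tube}
Let $q\in\Theta_0$ and $w\le w_0$. Let $\tilde W_c=\tilde W_0-c\cdot\tilde\mu$ have a gradient with Lipschitz constant $\lesssim1$ on $B(q,w_0)$, for all $c\in\Cs$. Suppose $|\partial_v\tilde\mu(q)|\ge\eta|v|/2$ for all tangent $v$. Then the costs $c\in\Cs$ for which $\tilde W_c$ has a critical point in $B(q,w)$ can be covered by $\lesssim w^{\nu-m}$ balls of radius $w$.
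\end{lem}

\begin{proof}
Such a cost satisfies $|\nabla\tilde W_0(q)-\mathrm D\tilde\mu(q)^\top c|\lesssim w$, where $\mathrm D\tilde\mu$ is the Jacobian. The $\nu\times m$ matrix $\mathrm D\tilde\mu(q)^\top$ has $\nu$ singular values of at least $\eta/2$. Hence $c$ is within $Cw$ of a fixed affine subspace of dimension $m-\nu$. Since $\Cs$ is bounded, the claim follows.
\end{proof}

\begin{lem}\label{lem:curv}
For almost every $c\in\Cs_\eta(P)$, there are a maximizer $\theta^*\in\Theta_0$ of $W_c$ and a number $\kappa_c>0$ such that $\Reg_c(\theta)\ge\kappa_c\dist(\theta,\theta^*)^2$ on $\Theta_0$ and on a neighborhood of $\theta^*$.
\end{lem}

\begin{proof}
By Alexandrov's theorem, a finite convex function on $\R^m$ has a second-order Taylor expansion at almost every point (Evans and Gariepy, 2015, Section 6.4). Let $c$ be a regular cost at which $V$ has one, and let $\theta^*\in\Theta_0$ be a maximizer. Then $\nabla V(c)=-\mu(\theta^*)$. Since $V$ is also Lipschitz, there is $C_c>0$ such that, for all $z\in\R^m$ and $\theta\in\Theta$,
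\[
W_c(\theta)-z\cdot\mu(\theta)\le V(c+z)\le V(c)-z\cdot\mu(\theta^*)+C_c|z|^2 .
\]
Optimizing over $z$ gives $\Reg_c(\theta)\ge|\mu(\theta)-\mu(\theta^*)|^2/(4C_c)$. Now apply the two parts of Assumption \ref{ass:rich}.
\end{proof}

\subsection*{Theorem \ref{thm:ineq}}

\begin{proof}
\emph{Step 1: reduction to small errors.} Let $u_\ell=\hat g_\ell-g_\ell$. These functions are supported in $B_2$ and have bounded Lipschitz constants, so they belong to a fixed set that is compact in the supremum norm. On that set, $\|\cdot\|_*$ is lower semicontinuous and vanishes only at zero. Hence, if some $\|u_\ell\|_\infty$ is at least a given $\epsilon_0>0$, the right side of the inequality is bounded below. The claim then holds because regret is bounded.

We may therefore assume that all $\|u_\ell\|_\infty$ are as small as we wish. In particular, assume $\sup_\Theta|\hat W_c-W_c|<\eta/2$ for all $c\in\Cs$. By Lemma \ref{lem:int}(b), we may also assume that Lemma \ref{lem:tube} applies to both $W_c$ and $\hat W_c$.

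Fix a regular $c$. Write $\hat\theta=\hat\theta(c)$ and $R=\Reg_c(\hat\theta)$, and let $\theta^*$ maximize $W_c$. Since $R<\eta$, we can replace both parameters by parameters in $\Theta_0$ that define the same sets. Then $\theta^*$ is a critical point of $W_c$, and $\hat\theta$ is a critical point of $\hat W_c$.

\emph{Step 2: decomposition by scale.} Let $\chi$ be smooth, equal to one on $B_2$ and supported in $B_3$. Define
\[
E_{\ell j}=I_{\chi\Pi_ju_\ell},\qquad E^c_j=E_{0j}-\sum_{\ell\ge1}c_\ell E_{\ell j},\qquad \Delta_j=|E^c_j(\hat\theta)-E^c_j(\theta^*)| .
\]
Then $\hat W_c-W_c=\sum_jE_j^c$. Since $\hat W_c(\hat\theta)\ge\hat W_c(\theta^*)$,
\begin{equation}\label{eq:basic}
R\le\sum_j\Delta_j .
\end{equation}
Let $w_j=2^{-j}w_0$, and let $\mathcal Q_j$ be a maximal $w_j$-separated subset of $\Theta_0$. For $q\in\mathcal Q_j$, put
\[
\delta_{jq}=\sum_{\ell=0}^m\ \sup_{B(q,2w_j)}\big(|E_{\ell j}|+w_j|\nabla E_{\ell j}|\big),\qquad
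x_j=2^{-j(d-1)/2}\sum_{\ell=0}^m\|\Pi_ju_\ell\|_2 .
\]
These numbers do not depend on $c$. Multiplication by $\chi$ is bounded on every Sobolev space, so Lemma \ref{lem:int}(c) gives $w_j^{i}\|E_{\ell j}\|_{H^i(U)}\lesssim w_j^{(d+1)/2}\|\Pi_ju_\ell\|_2$. Apply the Sobolev embedding theorem, rescaled, on each ball $B(q,3w_j)$. These balls have bounded overlap, and therefore
\begin{equation}\label{eq:energy}
\sum_{q\in\mathcal Q_j}\delta_{jq}^2\ \lesssim\ w_j^{-\nu}\sum_{\ell=0}^m\sum_{i=0}^{\nu+2}w_j^{2i}\|E_{\ell j}\|_{H^i(U)}^2\ \lesssim\ w_j^{2-\nu}x_j^2 .
\end{equation}

\emph{Step 3: one cell for each scale.} If $\dist(\hat\theta,\theta^*)\le w_j$, choose $q_j\in\mathcal Q_j$ within $w_j$ of $\theta^*$. Then $\Delta_j\le\delta_{jq_j}\dist(\hat\theta,\theta^*)/w_j$. Otherwise, choose $q_j$ within $w_j$ of whichever of $\hat\theta,\theta^*$ has the larger $|E^c_j|$. Then $\Delta_j\le2\delta_{jq_j}$.

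Let $b_j=C_0w_j$, where $C_0\ge1$ bounds the derivative of $\mu$ on $U$. Put $t_j=\min\{|\mu(\hat\theta)-\mu(\theta^*)|_\infty,b_j\}$. In both cases, Assumption \ref{ass:rich} gives
\begin{equation}\label{eq:cell}
\Delta_j\le C_1\,\frac{\delta_{jq_j}}{w_j}\,t_j .
\end{equation}
In both cases, one of $\hat\theta,\theta^*$ lies in $B(q_j,w_j)$. This has two consequences. First, one of $\mu(\hat\theta),\mu(\theta^*)$ is within $b_j$ of $\mu(q_j)$. Second, $c\in T_{jq_j}$, where $T_{jq}$ denotes the union of the $\lesssim w_j^{\nu-m}$ balls that Lemma \ref{lem:tube} provides for $W_c$ and $\hat W_c$ at $(q,w_j)$.

\emph{Step 4: integration over costs.} We may assume $\sum_jx_j>0$. Discard the scales with $x_j=0$, for which $\Delta_j=0$, and set $\lambda_j=x_j/\sum_ix_i$. Call $j$ \emph{active} if $\Delta_j>\lambda_jR/2$. The other scales contribute at most $R/2$ to \eqref{eq:basic}, so $R\le2\sum_{j\text{ active}}\Delta_j$.

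For $\delta_{jq}>0$, let $G_{jq}$ be the function of Lemma \ref{lem:tie} with
\[
z=\mu(q),\qquad b=b_j,\qquad \epsilon=\epsilon_{jq}=\frac{2C_1\delta_{jq}}{\lambda_jw_j} .
\]
For $\delta_{jq}=0$, let $G_{jq}=0$. If $j$ is active, \eqref{eq:cell} gives $\delta_{jq_j}>0$ and $R\le\epsilon_{jq_j}t_j$. Hence $t_j\le G_{jq_j}(c)$. Using \eqref{eq:cell} once more, for every regular $c$,
\[
\Reg_c(\hat\theta(c))\le2C_1\sum_j\sum_{q\in\mathcal Q_j}\frac{\delta_{jq}}{w_j}\,G_{jq}(c)\,\ind\{c\in T_{jq}\} .
\]
By Lemma \ref{lem:tie}(a),
\[
\int_{T_{jq}}G_{jq}\ \lesssim\ w_j^{\nu-m}\,\epsilon_{jq}\,b_j\,w_j^{m-1}\ \lesssim\ \frac{\delta_{jq}\,w_j^{\nu-1}}{\lambda_j}.
\]
Together with \eqref{eq:energy}, this yields
\[
\int_{\Cs_\eta(P)}\Reg_c(\hat\theta(c))\,dc\ \lesssim\ \sum_j\frac{w_j^{\nu-2}}{\lambda_j}\sum_{q\in\mathcal Q_j}\delta_{jq}^2\ \lesssim\ \sum_j\frac{x_j^2}{\lambda_j}=\Big(\sum_{\ell=0}^m\|u_\ell\|_*\Big)^2 .\qedhere
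\]
\end{proof}

\subsection*{Theorem \ref{thm:upper}}

\begin{proof}
Write $\sigma=\sigma_n$. By Assumption \ref{ass:exp}, the weights in \eqref{eq:ghat} are bounded and $\E\hat g_\ell=\varphi_\sigma*g_\ell$. The kernel satisfies $|1-\mathcal F\varphi(\xi)|\lesssim\min\{1,|\xi|^h\}$. By \eqref{eq:decay}, and since $h>s+(d-1)/2$,
\begin{equation}\label{eq:bias}
\|\varphi_\sigma*g_\ell-g_\ell\|_*\lesssim\sum_j2^{-j(s+(d-1)/2)}\min\{1,(2^j\sigma)^h\}\lesssim\sigma^{s+(d-1)/2}.
\end{equation}
The variance of $\mathcal F\hat g_\ell(\xi)$ is $\lesssim n^{-1}|\mathcal F\varphi(\sigma\xi)|^2\lesssim n^{-1}\min\{1,|\sigma\xi|^{-2}\}$. The $j$th frequency band has volume $\lesssim2^{jd}$. By Plancherel's theorem and Minkowski's inequality,
\[
\big(\E\|\hat g_\ell-\E\hat g_\ell\|_*^2\big)^{1/2}\lesssim n^{-1/2}\sum_j2^{j/2}\min\{1,(2^j\sigma)^{-1}\}\lesssim(n\sigma)^{-1/2}.
\]
Thus $\E\|\hat g_\ell-g_\ell\|_*^2\lesssim\sigma^{2s+d-1}+(n\sigma)^{-1}$.

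It remains to check the Lipschitz condition of Theorem \ref{thm:ineq}. The function $\E\hat g_\ell$ has Lipschitz constant $\lesssim1$. A partial derivative of $\hat g_\ell$ at a point is an average of i.i.d.\ terms of size $\lesssim\sigma^{-d-1}$ and variance $\lesssim\sigma^{-d-2}$. The second derivatives of $\hat g_\ell$ are $\lesssim\sigma^{-d-2}\lesssim n$. Bernstein's inequality on a grid of mesh $n^{-2}$ then gives, for fixed $t\in(0,1]$ and large $n$,
\begin{equation}\label{eq:bern}
\Pr\big(\|\nabla(\hat g_\ell-\E\hat g_\ell)\|_\infty>t\big)\lesssim n^{2d}\exp(-n\sigma^{d+2}t^2/C)\le1/n .
\end{equation}
Take $t=1$. Outside these events, Theorem \ref{thm:ineq} applies with a fixed $L$. On them, regret is bounded. This proves the claim for $s>1$.

For $s=1$, the projection exists by compactness and lower semicontinuity. It at most doubles $\|\hat g_\ell-g_\ell\|_*$, and Theorem \ref{thm:ineq} applies to it for every sample.
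\end{proof}

\subsection*{Theorem \ref{thm:lower}}

\begin{proof}
The prior is the usual hypercube of small bumps, placed on a randomly shifted grid. Let $f$, $\tau$ and $W_c$ refer to $P_0$. By Lemma \ref{lem:curv} and Assumption \ref{ass:rich}, there are $\kappa>0$, an index $\ell$, and a set $\Cs'\subset\Cs_{2\eta}(P_0)$ of positive outer measure with the following property. For each $c\in\Cs'$, Lemma \ref{lem:curv} holds with $\kappa_c\ge\kappa$, and some unit tangent vector $v$ has $|\partial_v\mu_\ell(\theta^*)|\ge\eta/\sqrt m$. For a constant $a\in(0,1)$ to be chosen, set
\[
w=n^{-1/(2s+d)},\qquad\gamma=aw^s,\qquad\rho=a\gamma w^{(d-1)/2}.
\]
Note that $\gamma,\rho\le aw$. Constants below may depend on $\kappa$, but not on $a$, $n$ or $c$.

\emph{Step 1: the prior.} Let $\psi$ be smooth, supported in the interior of $B_{1/2}$, with integral one. Draw $O$ uniformly from $[0,w)^d$ and let $\Lambda=(O+w\mathbb Z^d)\cap B_2$. Draw independent fair signs $\varepsilon_y$, $y\in\Lambda$. Define
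\[
\tau^\varepsilon(x)=\tau(x)+\gamma Z_\ell(x)\sum_{y\in\Lambda}\varepsilon_y\psi\Big(\frac{x-y}w\Big),\qquad
u_y(x)=\gamma Z_\ell(x)f(x)\,\psi\Big(\frac{x-y}w\Big).
\]
Keep $f$ and $p$ unchanged. Given $X$, let $Y_1$ and $Y_0$ be independent, with values in $\{-M,M\}$ and means $\tau^\varepsilon(X)/2$ and $-\tau^\varepsilon(X)/2$. Since $|\tau|\le M$, these means are at most $3M/4$ in absolute value for large $n$. Welfare is now $W^\varepsilon_c=W_c+\sum_y\varepsilon_yI_{u_y}$.

The bumps have disjoint supports. So, for any coefficients $z_y\in[-1,1]$, the function $u=\sum_yz_yu_y$ satisfies
\begin{equation}\label{eq:bumps}
\|u\|_\infty\lesssim\gamma,\qquad\mathrm{Lip}(u)\lesssim\gamma/w\le1,\qquad\|u\|_{C^s}\lesssim a .
\end{equation}
For small $a$ and large $n$, every population drawn from the prior therefore lies in $\mathcal P$, and all costs in $\Cs_{2\eta}(P_0)$ are regular for it. It suffices to bound the Bayes regret from below at each $c\in\Cs'$.

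Reveal $O$ to the policymaker. The likelihood factorizes over bumps, so the signs are independent under the posterior. Denote their posterior means by $\bar\varepsilon_y$. Changing one sign changes the law of the sample by $\lesssim n\gamma^2w^d=a^2$ in Kullback--Leibler divergence. This bounds the mutual information between $\varepsilon_y$ and the sample, given $O$. By Pinsker's inequality, $\E[\bar\varepsilon_y^2\mid O]\lesssim a^2$. Let $\varepsilon'$ be a second draw from the posterior, conditionally independent of $\varepsilon$. For small $a$,
\begin{equation}\label{eq:signs}
\E\big[|\varepsilon_y-\varepsilon_y'|\ \big|\ O\big]=1-\E[\bar\varepsilon_y^2\mid O]\ge\tfrac12 .
\end{equation}

\emph{Step 2: two policies near the Bayes policy.} Fix $c\in\Cs'$. The Bayes policy $\bar\theta$ maximizes $\bar W=W_c+\sum_y\bar\varepsilon_yI_{u_y}$. Its regret under $P_0$ is $\lesssim\gamma$, so we may take $\bar\theta\in\Theta_0$. By \eqref{eq:bumps} and Lemma \ref{lem:int}(b), the function $\bar W-W_c$ has Lipschitz constant $\lesssim\gamma$ on $\Theta_0$. Hence $\kappa\dist(\bar\theta,\theta^*)^2\lesssim\gamma\dist(\bar\theta,\theta^*)$, and so $\dist(\bar\theta,\theta^*)\lesssim aw$.

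In normal coordinates at $\theta^*$, let $\theta_\pm=\bar\theta\pm\rho v$. Both are within $Caw$ of $\theta^*$, and so belong to $\Theta$. Put $d_y=I_{u_y}(\theta_+)-I_{u_y}(\theta_-)$. The maximum of two numbers is their average plus half their distance. The Bayes regret is therefore at least
\[
\E\Big[\frac{\bar W(\theta_+)+\bar W(\theta_-)}2-\bar W(\bar\theta)\Big]+\frac12\,\E\big|W_c^\varepsilon(\theta_+)-W_c^\varepsilon(\theta_-)\big| .
\]
The gradient of $\bar W$ has Lipschitz constant $\lesssim1$, so the first term is at least $-C\rho^2$. For the second, compare $\varepsilon$ with $\varepsilon'$ and use the triangle inequality. The Bayes regret is then at least
\begin{equation}\label{eq:bayes}
-C\rho^2+\frac14\,\E\Big|\sum_y(\varepsilon_y-\varepsilon_y')\,d_y\Big| .
\end{equation}

\emph{Step 3: the size of the random sum.} If $d_y\ne0$, the support of $u_y$ meets $A_{\theta_+}\triangle A_{\theta_-}$. The ball of radius $w/2$ about $y$ then lies in $N_{\theta^*}(Cw)$. By Lemma \ref{lem:int}(a), there are $\lesssim w^{1-d}$ such points $y$. Given the sample and $O$, the numbers $d_y$ are fixed, and the variables $\varepsilon_y-\varepsilon_y'$ are independent and symmetric. The inequalities of Khintchine and Cauchy--Schwarz give
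\[
\E\Big|\sum_y(\varepsilon_y-\varepsilon_y')d_y\Big|\ \gtrsim\ \E\Big(\sum_y(\varepsilon_y-\varepsilon_y')^2d_y^2\Big)^{1/2}\ \gtrsim\ w^{(d-1)/2}\,\E\sum_y|\varepsilon_y-\varepsilon'_y|\,|d_y| .
\]
Next, apply Lemma \ref{lem:int}(b) and \eqref{eq:bumps} with $z_y$ equal to the sign of $d_y-2\rho\,\partial_vI_{u_y}(\theta^*)$. This gives
\[
\sum_y\big|d_y-2\rho\,\partial_vI_{u_y}(\theta^*)\big|\lesssim\rho\cdot\frac\gamma w\cdot aw=a\rho\gamma .
\]
The numbers $\partial_vI_{u_y}(\theta^*)$ depend only on $O$. Averaging over $O$ gives $\E\sum_yu_y=\gamma Z_\ell f$, and so
\[
\E\sum_y|\partial_vI_{u_y}(\theta^*)|\ge\gamma\,|\partial_v\mu_\ell(\theta^*)|\ge\gamma\eta/\sqrt m .
\]
With \eqref{eq:signs}, we obtain $\E\sum_y|\varepsilon_y-\varepsilon_y'||d_y|\ge\rho\gamma(\eta/\sqrt m-Ca)$. For small $a$, the second term of \eqref{eq:bayes} is thus $\gtrsim w^{(d-1)/2}\rho\gamma=\rho^2/a$. Decreasing $a$ once more, \eqref{eq:bayes} is at least
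\[
\rho^2=a^4w^{2s+d-1}=a^4\,n^{-1+1/(2s+d)} .
\]
For any rule, the prior mean of its regret is a nonnegative measurable function of $c$ that is at least $\rho^2$ on $\Cs'$. Integrating it over $\Cs_{2\eta}(P_0)$ completes the proof.
\end{proof}

\subsection*{Theorem \ref{thm:point}}

\begin{proof}
Since $s>1$, Lemma \ref{lem:int} shows that $W_c$ is twice continuously differentiable on $U$. Part 1 follows from Lemma \ref{lem:curv}.

\emph{Step 1: the optimum avoids null sets.} By Lemma \ref{lem:tube}, the costs that have a maximizer in $B(q,w)$, for $q\in\Theta_0$ and $w\le w_0$, have measure $\lesssim w^\nu$. A null subset of $\Theta_0$ can be covered by such balls with $\sum w^\nu$ arbitrarily small. Hence any property of almost every $\theta\in\Theta_0$, if it does not involve $c$, holds at $\theta^*$ for almost every regular $c$.

\emph{Step 2: bias.} Let $u_{\ell j}=\varphi_{2^{-j}}*g_\ell-g_\ell$. By Lemma \ref{lem:int}(c) with $i=1$, and by \eqref{eq:bias},
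\[
\int_U|\nabla I_{u_{\ell j}}|^2\lesssim\|u_{\ell j}\|_*^2\lesssim2^{-j(2s+d-1)} .
\]
So $\sum_\ell\sum_{j\ge1}j^{-2}2^{j(2s+d-1)}|\nabla I_{u_{\ell j}}(\theta)|^2$ is finite for almost every $\theta\in U$. By Step 1, it is finite at $\theta^*$ for almost every regular $c$. Fix such a cost, at which part 1 also holds. Since $\nabla W_c(\theta^*)=0$,
\[
\big|\E\nabla\hat W_c(\theta^*)\big|=O\big(\sigma_n^{(2s+d-1)/2}\log n\big)=o\big((n\sigma_n)^{-1/2}\big).
\]

\emph{Step 3: variance and expansion.} By \eqref{eq:transport}, each of the $n$ terms averaged in $\nabla\hat W_c(\theta^*)$ is $\lesssim1/\sigma_n$. It vanishes unless the ball of radius $\sigma_n$ about $X_i$ meets the boundary of $A_{\theta^*}$. By Lemma \ref{lem:int}(a), this has probability $\lesssim\sigma_n$. Hence $\nabla\hat W_c(\theta^*)=O_p((n\sigma_n)^{-1/2})$.

By \eqref{eq:bern} and $s>1$, we have $\|\nabla(\hat g_\ell-g_\ell)\|_\infty\to^p0$. So $\hat W_c\to^pW_c$ uniformly on $\Theta$, and the Hessians converge uniformly on $U$. With probability tending to one, $\hat\theta_n(c)$ can be taken in $\Theta_0$, and it converges to $\theta^*$. Expanding its first-order condition, and then $W_c$, gives
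\begin{align*}
\hat\theta_n(c)-\theta^*&=\big(H^{-1}+o_p(1)\big)\nabla\hat W_c(\theta^*),\\
\Reg_c(\hat\theta_n(c))&=\tfrac12\nabla\hat W_c(\theta^*)^\top\big(H^{-1}+o_p(1)\big)\nabla\hat W_c(\theta^*).
\end{align*}
This proves part 2.

\emph{Step 4: linear policies.} Here $\partial_v\hat W_c(\theta^*)$ is the average of $n$ copies of
\[
\sigma_n^{-1}\,\Gamma^c\,(v_\beta\cdot X-v_t)\,k'\big((\beta^*\cdot X-t^*)/\sigma_n\big).
\]
The second moment of this variable, multiplied by $\sigma_n$, is $\int k'(z)^2Q(t^*+\sigma_nz)\,dz$. The function $Q(t)$ is the integral that defines $v^\top Kv$, taken over $\{\beta^*\cdot x=t\}$. Its integrand is a linear combination of finitely many bounded functions that do not depend on $c$ or $v$. For almost every $(\beta,t)$, the point $t$ is a Lebesgue point of the hyperplane integrals of each of these functions. By Step 1, the scaled second moment thus tends to $\alpha_2v^\top Kv$ for almost every regular $c$.

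The mean is negligible by Step 2. Each summand of $(n\sigma_n)^{1/2}\nabla\hat W_c(\theta^*)$ is $\lesssim(n\sigma_n)^{-1/2}$, which tends to zero. Lindeberg's theorem gives $(n\sigma_n)^{1/2}\nabla\hat W_c(\theta^*)\to^d\mathcal N(0,\alpha_2K)$. Part 3 follows from the expansions in Step 3.
\end{proof}

\subsection*{Proposition \ref{prop}}

\begin{proof}
The map $\mu$ is continuously differentiable near the compact set $\Theta_0$. So Assumption \ref{ass:rich} holds for some $\eta$ as soon as $\mu$ is injective on $\Theta_0$ and has an injective differential there.

\emph{Part 1.} Identify an affine function with its coefficient vector. For distinct $\theta,\theta'\in\Theta_0$ and a tangent $v\neq0$ at $\theta$,
\begin{align*}
(\theta-\theta')\cdot\big(\mu(\theta)-\mu(\theta')\big)&=\int_{A_\theta\triangle A_{\theta'}}|\theta(x)-\theta'(x)|\,f(x)\,dx,\\
v\cdot\partial_v\mu(\theta)&=\int_{\theta(x)=0}\frac{v(x)^2f(x)}{|\nabla_x\theta|}\,dS(x).
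\end{align*}
The density is positive on a ball centered on the hyperplane of $\theta$. Distinct half-spaces differ on a set of positive volume in that ball, and $v$ is not proportional to $\theta$. So both integrals are positive, which proves the first claim.

Let $\Theta^N$ be the compact set of $\theta$ whose hyperplane contains a point with $f\ge1/N$. The interiors of these sets increase to the open set $\mathcal O$ of parameters whose hyperplane meets $\{f>0\}$. If $\{f>0\}$ is connected, every policy outside $\mathcal O$ treats everyone or nobody. For a cost as in the statement and a small rational $\eta$, the compact set $\{\Reg_c\le\eta\}$ thus lies in $\mathcal O$, and hence in some $\Theta^N$. Decrease $\eta$, if needed, so that Assumption \ref{ass:rich} holds on $\Theta^N$.

\emph{Part 2.} By Lemma \ref{lem:int}(b) and the Weierstrass theorem, $\zeta$ can be taken to be a polynomial. The same polynomial works for nearby $(\theta,v)$. The unit tangent vectors over $\Theta_0$ form a compact set, so one finite degree makes the differential injective on $\Theta_0$. With that degree, $\mu$ separates distinct points of $\Theta_0$ that are closer than some $\delta>0$. The remaining pairs form a compact set. Each is separated by some monomial, because polynomials are dense, and so are the nearby pairs. Finitely many monomials therefore suffice.

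Finally, consider intersections of half-spaces. Near a point of $\{f>0\}$ in the relative interior of face $j$, the function $f\ind_{A_\theta}$ determines $\theta_j$. So it determines $\theta$ up to order. If $v_j\ne0$, choose such a point at which the affine function $v_j$ is nonzero. A narrow bump $\zeta\ge0$ at that point has $\partial_vI_{\zeta f}(\theta)\ne0$.
\end{proof}

\end{document}
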